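# RANDOMIZED OPTIMIZATION WITHOUT SMOOTHNESS: NEARLY MINIMAX RATES UNDER RADIAL GROWTH AND ALMOST ARBITRARY NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract —** Granichin proved that simultaneous perturbation algorithms locate a minimum point with mean-square error $O(n^{-(\gamma-1)/\gamma})$ under "almost arbitrary" noise. His theorem requires a radial growth condition, a Lipschitz gradient and global smoothness of order $\gamma$. We keep the growth condition and remove the other two. The loss is bounded on a known ball of $\mathbb R^d$, and the noise has a bounded second moment and is independent of the current perturbation. With no continuity assumption, a one-measurement algorithm has mean-square error $O(d\,n^{-1/3}\log^{4/3}n)$. For $d\ge4$, large $n$ and a nondegenerate class, no algorithm has worst-case error of smaller order than $d\,n^{-1/3}$. Under the same restrictions we find the minimax rate for every concave modulus of continuity, up to a factor $\log^2n$ and a factor depending on the ratio of the loss bound to the noise level. Every exponent between $1/3$ and $1/2$ occurs. For $\gamma>2$, the original rate is recovered from a Taylor expansion at the minimum point alone.

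**Index Terms —** Stochastic approximation, simultaneous perturbation, arbitrary noise, nonsmooth nonconvex optimization, modulus of continuity, minimax rate.

## I. Introduction

Measurement errors in control and identification are often biased, dependent or chosen by an opponent. An experimenter can protect an estimate from such errors by adding a random trial perturbation to each input. Granichin's main rate theorem [1, Theorem 2] shows that this protection costs nothing in the order of convergence. It gives $\mathrm E\|\hat\theta_n-\theta^\star\|^2=O(n^{-(\gamma-1)/\gamma})$ when

$$\langle x-\theta^\star,\nabla f(x)\rangle\ge\mu\|x-\theta^\star\|^2,\tag{1}$$

the loss has a Lipschitz gradient, and $f$ has Hölder smoothness $\gamma\ge2$ everywhere.

That theorem asks little of the noise and much of the function. Condition (1) only says that $f$ grows along each ray from $\theta^\star$. It does not require convexity, and it places no restriction on the behavior of $f$ across rays. We ask what accuracy this condition gives by itself for a bounded loss. In dimension at least four, the answer is $n^{-1/3}$ up to logarithms.

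### A. Preview Example

The following informal calculation explains the exponent. In the plane, let $f$ be the sum of a valley

$$\varepsilon\log\big(1+(x^{(1)}-\theta^{\star(1)})^2/\rho^2\big)$$

and a term that reveals $\theta^{\star(2)}$ only within distance about $\rho$ of the valley floor. Away from the floor, the valley contributes about $2\varepsilon$ to the left side of (1). This is enough for (1) wherever $\mu\|x-\theta^\star\|^2\le\varepsilon$. To do better than this accuracy, the experimenter has to reach the floor.

Halving the distance to the floor changes $f$ by about $\varepsilon$, so it takes about $\varepsilon^{-2}$ measurements. The valley has depth about $\varepsilon\log(1/\rho)$, so a bounded function has room for about $1/\varepsilon$ halvings. The total is $n\approx\varepsilon^{-3}$. A modulus of continuity limits the number of halvings and improves the exponent.

### B. Earlier Works

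The rate $n^{-(\gamma-1)/\gamma}$ is due to Polyak and Tsybakov [2], and the name SPSA to Spall [3]. For smooth strongly convex functions under almost arbitrary noise, the dependence on dimension was improved in [4], [5]. The resulting order $(d^2/n)^{(\gamma-1)/\gamma}$ was recently shown to be optimal [6], [7]. These rates all rest on global smoothness.

Without smoothness, the available theory mainly concerns convex functions. For these the optimization error has order $n^{-1/2}$ up to logarithms [8]–[10]. The papers [9], [10] obtain the dimension factor $d^{3/2}$, and Rajaraman and Han [11] prove a regret lower bound with the factor $d^{4/3}$. Lee and Valiant [12] minimize star-convex functions, even discontinuous ones, from very accurate values. Stochastic methods for quasar-convex functions are studied in [13]. Condition (1), also called the restricted secant inequality [14], implies none of these forms of convexity. We know of no earlier minimax rate for noisy measurements under (1) alone.

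We use several ideas from this literature.

- Our Gaussian update is a variant of the exponential weights method of Lattimore and György [9], which builds on [8], [15]. The induction that keeps $\theta^\star$ in a confidence ellipsoid also follows [9].
- Randomizing the logarithm of a perturbation width is an idea of [12].
- Hiding a signal in a tube around an unknown linear subspace is the idea of [11], whose proof also relies on Fisher information.
- Our local polynomial refinement follows [2], [16].

Three things are added here. The first is a reduction of any bounded function with radial growth to a Lipschitz one, with an explicit error in (1). The second is an algorithm whose sample size is linear in the logarithm of the Lipschitz constant. Linearity matters because this logarithm can be as large as $n^{1/3}$. The third is a lower bound with the same linear dependence.

### C. Contents of This Paper

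Section II states the problem. Section III gives the algorithm and its error bound. Section IV gives the minimax rates. Section V treats functions that are smooth at one point. All proofs are in the Appendix.

## II. Problem Statement and Main Assumptions

At step $t=1,\dots,n$ the experimenter chooses $x_t$ and observes

$$y_t=F(w_t,x_t)+v_t .$$

Here $F$ is measurable, the $w_t$ have a common unknown law, and $f(x)=\mathrm EF(w_t,x)$. Write $\mathbb B_r=\{x\in\mathbb R^d:\|x\|\le r\}$. The unknown point $\theta^\star$ lies in $\mathbb B_R$, and measurements are made in $\mathbb B_{3R}$.

**(H.1)** For some $\mu>0$ and every unit vector $e$, the function $r\mapsto f(\theta^\star+re)-\mu r^2/2$ is nondecreasing for $r\ge0$, as long as $\theta^\star+re\in\mathbb B_{3R}$.

For continuously differentiable $f$, this is condition (1).

**(H.2)** On $\mathbb B_{3R}$ we have $|F(w,x)|\le B$ and $|f(x)-f(x')|\le\omega(\|x-x'\|)$. The function $\omega:(0,\infty)\to(0,2B]$ is nondecreasing, and $\omega(r)/r$ is nonincreasing.

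Every positive concave modulus, truncated at $2B$, is allowed. We do not require $\omega(r)\to0$ as $r\to0$. The choice $\omega\equiv2B$ imposes nothing beyond boundedness.

**(H.3)** Let $\mathcal G_t$ be generated by $v_t$ and by everything that occurred before step $t$. The variable $w_t$ and the random numbers drawn by the algorithm at step $t$ are independent of each other and of $\mathcal G_t$. Moreover, $\mathrm Ev_t^2\le\sigma^2$.

The noise may therefore be deterministic, biased, or dependent on the whole past, as in the one-measurement scheme of [1].

We write $\bar\sigma=B+\sigma$ and $\ell=\log(2n)$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

## III. Basic Algorithm and Trial Perturbations

The algorithm has a gain $\eta>0$ and a depth $\Lambda\ge\ell$. With a sufficiently large absolute constant $C_0$, put

$$K=5d\ell,\qquad N=C_0d\ell^2,\qquad\delta=\frac{\omega(Re^{-\Lambda})}{\Lambda}+\frac Bn .$$

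Its state is a Gaussian law $\pi_t=\mathcal N(m_t,\Sigma_t)$, with $\pi_1=\mathcal N(0,R^2\mathrm I/d)$. For $\pi=\mathcal N(m,\Sigma)$ let $D(\pi)=\frac12\log\det\Sigma$. The steps are grouped into cycles, the first of which begins at $t=1$. Step $t$ has four parts.

1. *Measurement.* Draw independently $\Delta_t\sim\mathcal N(0,\mathrm I)$, $U_t$ uniform on $\mathbb B_1$, and $s_t$ uniform on $[\Lambda,2\Lambda]$. If $\|\Delta_t\|^2\le N/4$, measure at
$$x_t=m_t+N^{-1/2}\Sigma_t^{1/2}\Delta_t+Re^{-s_t}U_t,$$
and let $u_t$ be the point of $[-1/N,1/N]$ nearest to $\eta y_t$. Otherwise measure at $m_t$ and set $u_t=0$.

2. *Update.* Put
$$H_t=\Delta_t\Delta_t^{\mathrm T}-\mathrm I,\qquad k_t=\sqrt N\Big(1-\frac{\|\Delta_t\|^2-d-1}{N}\Big)\Delta_t,\qquad M_t=(\mathrm I+2u_tH_t)^{-1},$$
$$\tilde\pi_t=\mathcal N\big(m_t-u_t\Sigma_t^{1/2}M_tk_t,\ \Sigma_t^{1/2}M_t\Sigma_t^{1/2}\big).$$

3. *Inflation.* Let $j$ be the first step of the current cycle, and put
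$$c_t=3N^2u_t^2+8N^2\eta^2B^2+2\eta\delta,\qquad b_t=D(\pi_j)-D(\tilde\pi_t)+\sum_{i=j}^tc_i .$$
If $b_t\ge K$, multiply the covariance by $6b_t/K$ and end the cycle.

4. *Projection.* Multiply the resulting density by $e^{-\lambda\|\theta\|^2}$ and normalize it. Use the least $\lambda\ge0$ for which the new mean and covariance satisfy $\|m\|^2+\mathrm{Tr}\,\Sigma\le2R^2$. The result is $\pi_{t+1}$.

The estimate is $\hat\theta_n=n^{-1}\sum_{t=1}^nm_t$. The update is well defined because $\|2u_tH_t\|\le1/2$. The projection keeps all measurements in $\mathbb B_{3R}$.

**Theorem 1.** *Let (H.1)–(H.3) hold, and let $\Lambda\ge\ell$ and $n\ge16d\Lambda$. If $\eta=(N\bar\sigma)^{-1}\sqrt{d\Lambda/n}$, then*

$$\mathrm E\|\hat\theta_n-\theta^\star\|^2\le\frac C\mu\left(\bar\sigma\ell^2\sqrt{\frac{d^3\Lambda}{n}}+\frac{\omega(Re^{-\Lambda})}{\Lambda}\right).\tag{2}$$

The proof is given in Appendix A.

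*Remark 1.* Take $\omega\equiv2B$ and $\Lambda=(B/\bar\sigma)^{2/3}n^{1/3}d^{-1}\ell^{-4/3}$. This choice is admissible for large $n$, and (2) becomes

$$\mathrm E\|\hat\theta_n-\theta^\star\|^2\le\frac{Cd}{\mu}\Big(\frac{B\bar\sigma^2}{n}\Big)^{1/3}\ell^{4/3}.$$

The function may be discontinuous.

*Remark 2.* The algorithm uses $n$, $R$, $B$, $\sigma$ and $\omega$, but not $\mu$. Unlike the recursions of [1], it has a fixed horizon and updates a $d\times d$ matrix. We count measurements and assume exact arithmetic.

## IV. Optimal Rate of Convergence

Let $\mathcal R_n$ be the minimax value of $\mathrm E\|\hat\theta_n-\theta^\star\|^2$. The infimum is over all randomized sequential algorithms with $n$ measurements in $\mathbb B_{3R}$. The supremum is over all problems satisfying (H.1)–(H.3). For $\sigma>0$, define $\Lambda_n$ and $\psi_n$ by

$$\psi_n=\sigma\sqrt{\frac{d^3\Lambda_n}{n}}=\frac{\omega(Re^{-\Lambda_n})}{\Lambda_n}.\tag{3}$$

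The solution exists and is unique by continuity and monotonicity.

**Theorem 2.** *Let $d\ge4$, $\sigma>0$ and $\omega(R)\ge144\mu R^2$. There is $n_0=n_0(d,\mu,R,B,\sigma,\omega)$ such that, for $n\ge n_0$,*

$$c\,\frac{\psi_n}{\mu}\le\mathcal R_n\le C\Big(1+\frac B\sigma\Big)\ell^2\,\frac{\psi_n}{\mu}.$$

*The lower bound already holds for continuously differentiable $F(w,\cdot)=f$ and independent $\mathcal N(0,\sigma^2)$ noise.*

The proof is given in Appendix B. Solving (3) gives the following orders as $n\to\infty$. In the second row the constants depend on $a$.

| Modulus $\omega(r)$ | Order of $\psi_n$ |
|---|---|
| $2B$ (no continuity) | $d\,(B\sigma^2/n)^{1/3}$ |
| $B\,(1+a^{-1}\log_+(R/r))^{-a}$, $a>0$ | $\sigma\,(B/\sigma)^{1/(3+2a)}\,(d^3/n)^{(1+a)/(3+2a)}$ |
| $\min(2B,Lr^\alpha)$, $0<\alpha\le1$ | $\sigma\sqrt{d^3\log n/(\alpha n)}$ |

*Remark 3.* The condition on $\omega(R)$ is a nondegeneracy condition. By (H.1), the class is empty unless $\omega(R)\ge\mu R^2/2$.

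*Remark 4.* The last row shows that, up to logarithms, Hölder continuity of any order gives the rate $n^{-1/2}$ that [1] obtains from a Lipschitz gradient. It also shows that a factor $\sqrt{\log n}$ is then unavoidable.

## V. Smoothness at a Single Point

The faster rates of [1] need no regularity away from $\theta^\star$.

**(H.4)** For some $\gamma>2$, some $M>0$ and an unknown polynomial $P$ of degree less than $\gamma$,
$$|f(x)-P(x)|\le M\|x-\theta^\star\|^\gamma,\qquad x\in\mathbb B_{3R}.$$

**Theorem 3.** *Let (H.1)–(H.4) hold with $\omega\equiv2B$. There is an algorithm with at most $n$ measurements, using only $n$, $d$, $R$, $B$ and $\gamma$, such that*

$$\mathrm E\|\hat\theta_n-\theta^\star\|^2=O\big(n^{-(\gamma-1)/\gamma}\big).$$

*The constant depends only on $d,\gamma,\mu,M,R,B,\sigma$.*

The algorithm and the proof are given in Appendix C. For $\gamma>2$ and known $R$ and $B$, this is the conclusion of [1, Theorem 2]. The Lipschitz condition on the gradient has been dropped, and the Hölder condition is imposed at one point. We do not optimize the dependence of this constant on $d$.

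## VI. Conclusion

For a bounded loss, radial growth suffices for estimation at a polynomial rate under almost arbitrary noise. In the setting of Theorem 2, equation (3) determines the best exponent, and for $B\le\sigma$ it also determines the best power of the dimension. We have not closed the logarithmic gap, removed the factor $1+B/\sigma$, or proved a lower bound for $d\le3$.

## Appendix

### A. Proof of Theorem 1

We prove a bound that will also be used for Theorem 3. Suppose that $n\ge\max(d,2)$, $\Lambda\ge\ell$ and $\eta BN\le1/4$. We claim that there is a random variable $\Xi\ge0$ such that

$$\mu\|\hat\theta_n-\theta^\star\|^2\le C\Big(\frac{d\Lambda}{\eta n}+\delta\Big)+\Xi,\qquad\mathrm E\,\Xi\le C\Big(\eta N^2\bar\sigma^2+\frac Bn\Big).\tag{4}$$

The gain in Theorem 1 satisfies these conditions, and substituting it in (4) gives (2).

Some point of $\mathbb B_{3R}$ is at distance $3R$ from $\theta^\star$, so (H.1) gives $\mu R^2\le B$. Also $\|m_t-\theta^\star\|^2\le6R^2$ for all $t$.

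Let $\rho=Re^{-4\Lambda}$ and let $e_1,\dots,e_d$ be the coordinate vectors. We call $\theta^\star,\theta^\star+\rho e_1,\dots,\theta^\star+\rho e_d$ the *test points*. Each satisfies $\|\theta\|^2\le\frac43R^2$. For $x\in\mathbb B_{2R}$ put

$$\bar f(x)=\mathrm Ef(x+Re^{-s}U),$$

where $s$ and $U$ are distributed as in part 1 of the algorithm.

**Lemma 1.** *The function $\bar f$ is Lipschitz. For every test point $\theta$ and almost every $x\in\mathbb B_{2R}$,*
$$\langle x-\theta,\nabla\bar f(x)\rangle\ge\mu\|x-\theta^\star\|^2-\delta .$$

*Proof.* Consider two balls of radius $r$ whose centers are at distance $h<2r$. Their intersection contains a ball of radius $r-h/2$. So the uniform laws on them are within total variation distance $dh/(2r)$. Hence $\bar f$ has Lipschitz constant at most $L=dBe^{2\Lambda}/R$.

For $h>0$ let $x_h=\theta^\star+e^{-h}(x-\theta^\star)$ and $\phi(s)=\mathrm Ef(x_h+Re^{-s}U)$. Apply (H.1) to the point $x+Re^{-s}U$ and its image under the contraction by $e^{-h}$ toward $\theta^\star$. Since $\mathrm EU=0$, averaging gives

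$$\bar f(x)-\frac1\Lambda\int_{\Lambda+h}^{2\Lambda+h}\phi(s)\,ds\ge\frac\mu2(1-e^{-2h})\|x-\theta^\star\|^2 .$$

The subtracted term differs from $\bar f(x_h)=\Lambda^{-1}\int_\Lambda^{2\Lambda}\phi$ by at most

$$\frac1\Lambda\int_\Lambda^{\Lambda+h}|\phi(s+\Lambda)-\phi(s)|\,ds\le\frac h\Lambda\,\omega(Re^{-\Lambda}).$$

At a point where $\bar f$ is differentiable, divide by $h$ and let $h\to0$. This gives the claim for $\theta^\star$ with error $\omega(Re^{-\Lambda})/\Lambda$. Moving to another test point costs at most $\rho L=dBe^{-2\Lambda}\le B/n$. ∎

Fix a test point $\theta$. For $\pi=\mathcal N(m,\Sigma)$ put

$$V(\pi)=\tfrac12\|\Sigma^{-1/2}(\theta-m)\|^2,\qquad\Phi(\pi)=V(\pi)+D(\pi).$$

Up to a constant, $\Phi(\pi)$ is minus the logarithm of the density of $\pi$ at $\theta$. Put also

$$\xi=\Sigma_t^{-1/2}(\theta-m_t),\qquad T_t=-\langle k_t,\xi\rangle-\xi^{\mathrm T}H_t\xi+\mathrm{Tr}\,H_t .$$

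**Lemma 2.** *(a) $\Phi(\tilde\pi_t)\le\Phi(\pi_t)-u_tT_t+N^2u_t^2$.*

*(b) The projection does not increase $\Phi$ or $D$. It increases $V$ by at most $d$.*

*Proof.* (a) We may assume $\|\Delta_t\|^2\le N/4$, since otherwise $u_t=0$. Regard $T_t$ as a function of $\theta$. Completing the square shows that $\tilde\pi_t$ has density $\pi_te^{u_tT_t}/Z$, where

$$\log Z=u_t\mathrm{Tr}\,H_t-\tfrac12\log\det(\mathrm I+2u_tH_t)+\tfrac12u_t^2k_t^{\mathrm T}M_tk_t .$$

Use $\|M_t\|\le2$ and the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$. They give $\log Z\le u_t^2(2\|H_t\|_F^2+\|k_t\|^2)$. Finally, $\|H_t\|_F^2\le N^2/8$ and $\|k_t\|^2\le25N^2/64$.

(b) Let $m_\lambda$ and $\Sigma_\lambda=(\Sigma^{-1}+2\lambda\mathrm I)^{-1}$ be the mean and covariance after multiplication by $e^{-\lambda\|\cdot\|^2}$. Then

$$\frac{d\Phi}{d\lambda}=\|\theta\|^2-\|m_\lambda\|^2-\mathrm{Tr}\,\Sigma_\lambda,\qquad\frac{dD}{d\lambda}=-\mathrm{Tr}\,\Sigma_\lambda,\qquad\frac{dV}{d\lambda}=\|\theta\|^2-\|m_\lambda\|^2 .$$

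Until the chosen value of $\lambda$ is reached, $\|m_\lambda\|^2+\mathrm{Tr}\,\Sigma_\lambda>2R^2$. So $\Phi$ and $D$ decrease. Since $\mathrm{Tr}\,\Sigma_\lambda\le d/(2\lambda)$, we also have

$$\frac{dV}{d\lambda}\le\min\Big(\frac43R^2,\ \frac d{2\lambda}-\frac23R^2\Big).$$

The right side is nonpositive for $\lambda\ge3d/(4R^2)$. Hence the total increase of $V$ is at most $d$. ∎

Define

$$\tau=N^{-1/2}\langle\xi,\Delta_t\rangle,\qquad\mathcal E_t=\{\|\Delta_t\|^2\le N/4,\ |\tau|\le1/4\},$$
$$\bar u_t=\min\{1/N,\ \eta(|v_t|+B)\},\qquad X_t=u_tT_t\,\mathbf 1_{\mathcal E_t}\mathbf 1_{\{V(\pi_t)\le4K\}} .$$

The variable $\bar u_t$ is $\mathcal G_t$-measurable.

**Lemma 3.** *Always $|X_t|\le N\bar u_t$. If $V(\pi_t)\le4K$, then $\mathrm P(\mathcal E_t^c|\mathcal G_t)\le e^{-4\ell}$ and*

$$\mathrm E\{X_t|\mathcal G_t\}\ge\frac{\eta\mu}2\|m_t-\theta^\star\|^2-2\eta\delta-\frac12N^2\bar u_t^2-e^{-4\ell}.\tag{5}$$

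*Proof.* Assume $V(\pi_t)\le4K$, condition on $\mathcal G_t$, and omit the index $t$. For large $C_0$ we have $\|\xi\|^2\le40d\ell\le N/16$. On $\mathcal E$,

$$|\langle k,\xi\rangle|\le\tfrac5{16}N,\qquad|\xi^{\mathrm T}H\xi|\le\tfrac1{16}N,\qquad|\mathrm{Tr}\,H|\le\tfrac14N .$$

Hence $|T|\le N$ on $\mathcal E$, and $|X|\le N\bar u$. Gaussian tail bounds give

$$\mathrm P(\mathcal E^c)\le2e^{-C_0\ell/1280}+2^{d/2}e^{-N/16}.\tag{6}$$

*Integration by parts.* Let $\chi$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be linear in between. Put

$$\varphi(\Delta)=(1+\tau)\,\chi(\|\Delta\|^2/N)\,\chi(|\tau|).$$

Then $0\le\varphi\le3/2$, and $\varphi\ge3/4$ on $\mathcal E$. On the support of $\varphi$, the point $z=m+N^{-1/2}\Sigma^{1/2}\Delta$ lies in $\mathbb B_{2R}$. For every Lipschitz function $g$, Gaussian integration by parts gives

$$\mathrm E\{\varphi\,\langle\Delta-\sqrt N\xi,\nabla g\rangle\}=\mathrm E\{g\,\mathcal T\varphi\},\tag{7}$$

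where

$$\mathcal T\varphi=(\|\Delta\|^2-d-N\tau)\varphi-\langle\Delta-\sqrt N\xi,\nabla\varphi\rangle .$$

Direct expansion shows that

$$\mathcal T(1+\tau)=\|\Delta\|^2-d-N\tau+\tau(\|\Delta\|^2-d-1)-N\tau^2+\|\xi\|^2=T .$$

Thus $\mathcal T\varphi=T$ almost everywhere on $\mathcal E$. On the support of $\varphi$ we have $\|\Delta-\sqrt N\xi\|\le N$ and $\|\nabla\varphi\|\le C$. So $|\mathcal T\varphi|\le C_1N$, where $C_1\ge1$ does not depend on $C_0$. By (6) and $d\le n$, we can fix $C_0$ so that $C_1N\,\mathrm P(\mathcal E^c)\le e^{-4\ell}$.

Taking $g=1$ in (7) gives

$$|\mathrm E\{T\mathbf 1_{\mathcal E}\}|\le e^{-4\ell}.\tag{8}$$

Next take $g(\Delta)=\bar f(z)$. Then $\langle\Delta-\sqrt N\xi,\nabla g\rangle=\langle z-\theta,\nabla\bar f(z)\rangle$. The event $\mathcal E$ is symmetric in $\Delta$, so

$$\mathrm E\{\|z-\theta^\star\|^2\mathbf 1_{\mathcal E}\}\ge\mathrm P(\mathcal E)\|m-\theta^\star\|^2 .$$

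Lemma 1 and (7) now give

$$\mathrm E\{\bar f(z)T\mathbf 1_{\mathcal E}\}\ge\frac\mu2\|m-\theta^\star\|^2-\frac32\delta-Be^{-4\ell}\ge\frac\mu2\|m-\theta^\star\|^2-2\delta .\tag{9}$$

*Small noise.* Suppose $\eta(|v|+B)\le1/N$. Then $u=\eta y$ on $\mathcal E$. Its mean over $w$, $s$ and $U$ is $\eta(\bar f(z)+v)$. So (5) follows from (8) and (9).

*Large noise.* Otherwise $N\bar u=1$. On $\mathcal E$, the variable $u$ is within $\eta B$ of the clipped value of $\eta v$, which is fixed by the conditioning. By (8),

$$\mathrm EX\ge-\eta BN-e^{-4\ell}\ge-\tfrac14-e^{-4\ell}.$$

Also $\frac{\eta\mu}2\|m-\theta^\star\|^2\le3\eta B\le\frac14$. So (5) holds in this case too. ∎

*Concentration.* For each $j$, Hoeffding's lemma shows that

$$\exp\sum_{i=j}^t\Big(\mathrm E\{X_i|\mathcal G_i\}-X_i-\tfrac12N^2\bar u_i^2\Big)$$

is a supermartingale in $t$ with initial value $1$. It ever exceeds $e^{4\ell}$ with probability at most $e^{-4\ell}$.

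Let $\Omega$ be the event that, for every test point, none of these $n$ processes exceeds $e^{4\ell}$ and $\mathcal E_t$ occurs whenever $V(\pi_t)\le4K$. Then

$$\mathrm P(\Omega^c)\le2n(d+1)e^{-4\ell}\le1/n .$$

We work on $\Omega$ from now on. On $\mathcal E_i$ we have $\bar u_i\le|u_i|+2\eta B$, and therefore

$$N^2(\bar u_i^2+u_i^2)+2\eta\delta\le c_i .$$

*One cycle.* Suppose a cycle begins at $j$ with $V(\pi_j)\le K$. Let $t$ belong to this cycle, and suppose $V(\pi_i)\le4K$ for $j\le i\le t$. Sum Lemma 2 over these steps, and use (5) and $4\ell+1\le K$. We obtain

$$V(\tilde\pi_t)+\frac{\eta\mu}2\sum_{i=j}^t\|m_i-\theta^\star\|^2\le2K+b_t .\tag{10}$$

If $b_t<K$, then Lemma 2(b) gives $V(\pi_{t+1})\le3K+d\le4K$.

If $b_t\ge K$, then $V(\tilde\pi_t)\le3b_t$. Inflation reduces this to at most $K/2$, so $V(\pi_{t+1})\le K/2+d\le K$.

Since $V(\pi_1)\le d$, induction shows that (10) holds at every step. It also shows that $V\le K$ at the start of every cycle. Both statements hold for all test points.

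*All cycles.* Let a completed cycle run from $j$ to $t$. Inflation increases $D$ by $\frac d2\log(6b_t/K)\le db_t/K\le b_t/4$, and projection does not increase $D$. By the definition of $b_t$,

$$\tfrac34b_t\le D(\pi_j)-D(\pi_{t+1})+\sum_{i=j}^tc_i .$$

The right side of (10) is at most $3b_t$ for a completed cycle, and at most $3K$ for an unfinished one. Let $J\le n+1$ be the start of the last cycle, which is unfinished and may be empty. Summation gives

$$\frac{\eta\mu}2\sum_{t=1}^n\|m_t-\theta^\star\|^2\le3K+4\big(D(\pi_1)-D(\pi_J)\big)+4\sum_{t=1}^nc_t .$$

At time $J$ all test points have $V\le K$. Comparing $\theta^\star+\rho e_i$ with $\theta^\star$ gives $\rho^2(\Sigma_J^{-1})_{ii}\le8K$. By Hadamard's inequality,

$$D(\pi_1)-D(\pi_J)\le\frac d2\log\frac{8KR^2}{d\rho^2}\le6d\Lambda .$$

Now use $|u_t|\le\eta(B+|v_t|)$ and convexity of the squared norm. On $\Omega^c$ use $\mu\|\hat\theta_n-\theta^\star\|^2\le6B$. This proves (4) with

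$$\Xi=\frac{C\eta N^2}{n}\sum_{t=1}^n(B+|v_t|)^2+6B\,\mathbf 1_{\Omega^c}.\qquad∎$$

### B. Proof of Theorem 2

Assumption (H.2) gives $\omega(R)e^{-\Lambda}\le\omega(Re^{-\Lambda})\le2B$. By (3), for large $n$,

$$0.4\log n\le\Lambda_n=O(n^{1/3}),\qquad\psi_n\to0 .\tag{11}$$

The upper bound follows from Theorem 1 with $\Lambda=\max(\Lambda_n,\ell)\le3\Lambda_n$.

For the lower bound we use new notation. Put

$$\Lambda=\Lambda_n,\qquad\rho=Re^{-\Lambda},\qquad\epsilon^2=c_0\psi_n/\mu,$$

where $c_0$ is a small absolute constant. Since $\psi_n\ge\sigma n^{-1/2}$ for large $n$, (11) gives

$$\log(\epsilon^2/\rho^2)\ge2\Lambda-\tfrac12\log n-O(1)\ge\tfrac34\Lambda-O(1).\tag{12}$$

In particular, $\rho\le\epsilon\le R/2$ for large $n$.

*The functions.* Let $p=\max(3,\lceil d/2\rceil)$ and $q=d-p$. Then $p-2\ge d/6$ and $q\ge d/4$. Write $x=(a,b)\in\mathbb R^p\times\mathbb R^q$. The unknown parameters are a $p\times q$ matrix $W$ with $\|W\|\le1$ and a vector $\beta\in\mathbb R^q$ with $\|\beta\|\le\epsilon$. Set

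$$\theta^\star=(W\beta,\beta),\qquad z=a-Wb,\qquad\chi=\frac{\rho^2}{\rho^2+\|z\|^2},\qquad Q=\|b\|^2-2\langle b,\beta\rangle-63\epsilon^2 .$$

Fix a smooth nonincreasing function $g_0$ that equals $1$ on $[0,6]$ and $0$ on $[7,\infty)$. Let $g=g_0(\|b\|/\epsilon)$. Define

$$f(x)=2\mu(\|x\|-2\epsilon)_+^2+33\mu\epsilon^2\log(1+\|z\|^2/\rho^2)+2\mu\chi gQ .\tag{13}$$

This function is continuously differentiable. On the support of $g$ we have $-64\epsilon^2\le Q\le0$.

*Verification of (H.1).* Let $\mathcal D=\langle x-\theta^\star,\nabla\rangle$. Since $\mathcal Dz=z$ and $\mathcal Db=b-\beta$,

$$\mathcal D\log(1+\|z\|^2/\rho^2)=2(1-\chi),\qquad\mathcal D\chi\le0,\qquad\mathcal Dg\le0,\qquad\mathcal DQ=2\|b-\beta\|^2 .$$

As $\|\theta^\star\|\le2\epsilon$, it follows that

$$\mathcal Df/\mu\ge4(\|x\|-2\epsilon)_+^2+66\epsilon^2(1-\chi)+4\chi g\|b-\beta\|^2 .$$

If $\|x\|\ge6\epsilon$, the first term is at least $(\|x\|+2\epsilon)^2\ge\|x-\theta^\star\|^2$.

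If $\|x\|<6\epsilon$, then $g=1$. In this case $\|x-\theta^\star\|^2$ is bounded both by $64\epsilon^2$ and by $2\|z\|^2+3\|b-\beta\|^2$. Average these two bounds with weights $1-\chi$ and $\chi$, and use $\chi\|z\|^2=\rho^2(1-\chi)$. This gives

$$\|x-\theta^\star\|^2\le66\epsilon^2(1-\chi)+3\chi\|b-\beta\|^2 .$$

So (1) holds everywhere.

*Verification of (H.2).* On $\mathbb B_{3R}$, the first term of (13) is at most $18\mu R^2\le B/4$ and has Lipschitz constant at most $12\mu R$. For $r\le6R$ we have $\omega(r)\ge\omega(R)r/(6R)\ge24\mu Rr$. So this term has modulus at most $\omega/2$.

The sum of the other two terms is bounded in absolute value by $C\mu\epsilon^2\Lambda=Cc_0\omega(\rho)$. Its Lipschitz constant is at most $C\mu\epsilon^2/\rho$. Its modulus is therefore at most

$$Cc_0\,\omega(\rho)\min(1,r/\rho)\le Cc_0\,\omega(r).$$

Thus (H.2) holds for small $c_0$.

*Dependence on the parameters.* Write $\nabla_zf$ for the gradient of (13) with respect to its explicit argument $z$. Then

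$$\nabla_Wf=-(\nabla_zf)\,b^{\mathrm T},\qquad\|\nabla_zf\|^2\le\frac{C\mu^2\epsilon^4}{\rho^2+\|z\|^2},\qquad\nabla_\beta f=-4\mu\chi g\,b .\tag{14}$$

In particular, $f$ is affine in $\beta$.

*The prior.* Take $W$ and $\beta$ independent. For $W$, start with independent $\mathcal N(0,1/(64d))$ entries. The standard bound $\mathrm E\|G\|\le\sqrt p+\sqrt q$ for a standard Gaussian $p\times q$ matrix [17] gives $\|W\|\le1/2$ with probability at least $1/2$. Multiply the density by $\phi(\|W\|)^2$, where $\phi(r)=\min(1,(2-2r)_+)$, and normalize.

The new density is Lipschitz and is supported on $\{\|W\|\le1\}$. The operator norm is $1$-Lipschitz in the Frobenius norm, so the score $S_0$ of this density satisfies

$$\mathrm E\|S_0\|_F^2\le4(16+64dpq)\le j_0q,\qquad j_0=Cd^2 .$$

The coordinates of $\beta$ are independent. Each has density proportional to $\cos^2(\pi\sqrt q\,r/(2\epsilon))$ on $|r|\le\epsilon/\sqrt q$. Let $H(\beta)$ be minus the Hessian of the logarithm of the density of $\beta$. Then $H(\beta)\succeq0$ and $\mathrm E\,\mathrm{Tr}\,H(\beta)=\pi^2q^2/\epsilon^2$.

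*Accumulation of information.* Let the $v_t$ be independent $\mathcal N(0,\sigma^2)$ variables, and fix any algorithm. Let $\mathcal H_t$ be generated by all its random numbers and by $y_1,\dots,y_t$. The point $x_t=(a_t,b_t)$ is $\mathcal H_{t-1}$-measurable.

The posterior density $\Pi_t$ of $(W,\beta)$ is proportional to the prior density times $\exp(-\sum_{i\le t}(y_i-f(x_i))^2/(2\sigma^2))$. Hence its score $S_t=\nabla_W\log\Pi_t$, evaluated at the true parameters, satisfies

$$S_t=S_{t-1}+\sigma^{-2}v_t\nabla_Wf(x_t).$$

Define the $q\times q$ matrices

$$J_t=\mathrm E\{S_t^{\mathrm T}S_t|\mathcal H_t\},\qquad\Gamma_t=\sigma^{-2}\,\mathrm E\Big\{\sum_{i\le t}\nabla_\beta f(x_i)\nabla_\beta f(x_i)^{\mathrm T}\Big|\mathcal H_t\Big\},$$
$$A_t=j_0\mathrm I+J_t+\epsilon^4\rho^{-2}\Gamma_t .$$

Put $z_t=a_t-Wb_t$ and $\nu_t=\mathrm E\{(\rho^2+\|z_t\|^2)^{-1}|\mathcal H_{t-1}\}$. The noise $v_t$ is centered and independent of $(W,\beta,\mathcal H_{t-1})$. By (14) and $\chi^2\le\chi$,

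$$\mathrm E\{A_t|\mathcal H_{t-1}\}\preceq A_{t-1}+C\mu^2\epsilon^4\sigma^{-2}\nu_t\,b_tb_t^{\mathrm T}.\tag{15}$$

We bound $\nu_t$ by the usual argument for Hardy's inequality. Suppose $b_t\ne0$, and let $e=A_{t-1}^{-1}b_t/(b_t^{\mathrm T}A_{t-1}^{-1}b_t)$. Then $\langle e,b_t\rangle=1$. The vector field

$$Y(W)=\frac{z_te^{\mathrm T}}{\rho^2+\|z_t\|^2}$$

satisfies $-\mathrm{div}\,Y\ge(p-2)/(\rho^2+\|z_t\|^2)$. Integrate by parts against $\Pi_{t-1}$ and apply the Cauchy–Schwarz inequality:

$$(p-2)\nu_t\le\mathrm E\Big\{\frac{z_t^{\mathrm T}S_{t-1}e}{\rho^2+\|z_t\|^2}\Big|\mathcal H_{t-1}\Big\}\le\sqrt{\nu_t\,e^{\mathrm T}J_{t-1}e}.$$

Since $J_{t-1}\preceq A_{t-1}$, we get

$$\nu_t\,b_t^{\mathrm T}A_{t-1}^{-1}b_t\le(p-2)^{-2}.$$

This also holds when $b_t=0$. By (15) and concavity of $\log\det$, each step increases $\mathrm E\log\det A_t$ by at most $C\mu^2\epsilon^4/(\sigma^2d^2)$. The arithmetic-geometric mean inequality gives $\log\det A_0\le q\log(2j_0)$. Using (3), we conclude that

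$$\mathrm E\log\det\Big(\mathrm I+\frac{\epsilon^4}{\rho^2j_0}\Gamma_n\Big)\le q\log2+Cc_0^2d\Lambda .\tag{16}$$

*The estimation error.* By (12), for large $n$ each eigenvalue of $\Gamma_n$ above $q/\epsilon^2$ contributes at least $\Lambda/2$ to the log-determinant in (16). For small $c_0$ and large $n$, the expected number of such eigenvalues is therefore at most $q/8$.

By Markov's inequality, the following two statements hold together with probability at least $1/2$:

- there is an $\mathcal H_n$-measurable subspace $\mathcal V$ of dimension at least $q/2$ on which $\Gamma_n\preceq q\epsilon^{-2}\mathrm I$;
- $\mathrm E\{\mathrm{Tr}\,H(\beta)|\mathcal H_n\}\le4\pi^2q^2/\epsilon^2$.

We finish as in the proof of the van Trees inequality [18]. Let $\mathsf s=\nabla_\beta\log\Pi_n$. The density $\Pi_n$ and its $\beta$-gradient vanish on the boundary of the cube that carries $\beta$, and $f$ is affine in $\beta$. Integration by parts gives

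$$\mathrm E\{\mathsf s\mathsf s^{\mathrm T}|\mathcal H_n\}=\mathrm E\{H(\beta)|\mathcal H_n\}+\Gamma_n,\qquad\mathrm E\{\langle\hat\beta-\beta,P_{\mathcal V}\mathsf s\rangle|\mathcal H_n\}=\dim\mathcal V .$$

Here $P_{\mathcal V}$ is the orthogonal projector, and $\hat\beta$ consists of the last $q$ coordinates of the algorithm's estimate. On the event above, the Cauchy–Schwarz inequality yields

$$\mathrm E\{\|\hat\beta-\beta\|^2|\mathcal H_n\}\ge\frac{(q/2)^2}{(4\pi^2+1)q^2/\epsilon^2}\ge\frac{\epsilon^2}{164}.$$

The Bayes risk, and hence $\mathcal R_n$, is at least $\epsilon^2/328=c_0\psi_n/(328\mu)$. ∎

### C. Proof of Theorem 3

In this subsection constants may depend on $d,\gamma,\mu,M,R,B,\sigma$. We use a number of stages that depends only on $\gamma$. It therefore suffices to give each stage $n$ measurements and to consider large $n$. Put $h=n^{-1/(2\gamma)}$, so that $h^{2\gamma-2}=n^{-(\gamma-1)/\gamma}$.

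By (H.1) and (H.4) with $\gamma>2$, we have $\nabla P(\theta^\star)=0$ and $\nabla^2P(\theta^\star)\succeq\mu\mathrm I$. The coefficients of $P$ are bounded, because $|P|\le B+M(4R)^\gamma$ on $\mathbb B_{3R}$. So there is a constant $r_0>0$ such that

$$\|\nabla P(x)\|\ge\tfrac\mu2\|x-\theta^\star\|\qquad\text{for }\|x-\theta^\star\|\le2r_0 .\tag{17}$$

Say that an estimate $\theta$ *has radius $r$* if

$$\mathrm E(\|\theta-\theta^\star\|-r)_+^2=O(h^{2\gamma-2}).$$

*First stage.* Run the algorithm of Section III with $\Lambda=n^a$ and $\eta=n^{-1+2a}$, where $a=1/(4\gamma)$. In (4) the deterministic term is $O(n^{-a})$, and $\mathrm E\,\Xi=O(\ell^4n^{-1+2a})=O(h^{2\gamma-2})$. So the output has radius $Cn^{-a/2}$.

*Refinement.* Suppose $\theta$ has radius $r$, and let $\max(2r,h)\le\varrho\le r_0$. Measure at the points $\theta+\varrho U_t$, where the $U_t$ are independent and uniform on $\mathbb B_1$. Let $p_1,\dots,p_k$ be an orthonormal basis, for this uniform law, of the centered polynomials of degree less than $\gamma$. Put

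$$\hat P=\sum_{i=1}^k\hat a_ip_i,\qquad\hat a_i=\frac1n\sum_ty_tp_i(U_t).$$

The new estimate is $\theta'=\theta+\varrho\hat x$, where $\hat x$ is a measurably chosen minimizer of $\|\nabla\hat P\|$ on $\mathbb B_1$.

Let $a_i=\mathrm E\{f(\theta+\varrho U)p_i(U)\,|\,\theta\}$ and $Z^2=\sum_i(\hat a_i-a_i)^2$. The $p_i$ are centered, so by (H.3) the variables $y_tp_i(U_t)-a_i$ are martingale differences. Hence $\mathrm EZ^2\le k\bar\sigma^2/n$.

Suppose first that $\|\theta-\theta^\star\|\le\varrho$. By (H.4), Bessel's inequality and equivalence of norms on polynomials,

$$\sup_{x\in\mathbb B_1}\|\nabla\hat P(x)-\varrho\nabla P(\theta+\varrho x)\|\le C(\varrho^\gamma+Z).$$

Compare $\hat x$ with the point $(\theta^\star-\theta)/\varrho$, at which $\nabla P(\theta+\varrho x)$ vanishes. Together with (17), this gives

$$\|\theta'-\theta^\star\|\le C(\varrho^{\gamma-1}+Z/\varrho).$$

Moreover, $\mathrm EZ^2/\varrho^2\le C/(nh^2)=Ch^{2\gamma-2}$.

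Suppose instead that $\|\theta-\theta^\star\|>\varrho$. Since $\varrho\ge2r$,

$$\|\theta'-\theta^\star\|\le2\|\theta-\theta^\star\|\le4(\|\theta-\theta^\star\|-r).$$

The two cases together show that $\theta'$ has radius $C\varrho^{\gamma-1}$.

*Iteration.* Apply the refinement with $\varrho_1=n^{-a/4}$ and $\varrho_{j+1}=\max(\varrho_j^{\gamma/2},h)$. Since $\gamma/2<\gamma-1$, the conditions on $\varrho$ hold at every stage for large $n$. Since $\gamma/2>1$, the value $\varrho_j=h$ is reached after a number of stages that depends only on $\gamma$. All measurements lie in $\mathbb B_{3R}$, because the first-stage output lies in $\mathbb B_{\sqrt2R}$ and $\sum_j\varrho_j\to0$.

The stage with $\varrho_j=h$ returns an estimate of radius $Ch^{\gamma-1}$. Its mean-square error is $O(h^{2\gamma-2})=O(n^{-(\gamma-1)/\gamma})$. ∎
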